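# Are the breadth and depth of user data complements?

Claude

*Autonomous unpublished manuscript*

**Abstract**

In the recommender model of Lee and Wright (2026), a platform learns from the number of its users (breadth) and the length of their histories (depth). We ask what the model implies about the interaction of the two. We first consider one target item, symmetric payoffs, and majority rule with fair tie-breaking. With binary items and a uniform prior over correlation structures, breadth and depth are complements at every sample size from depth one onward. For a fixed correlation structure, any finite table of cross-partials can occur up to a positive factor, once the starting depth is logarithmic in the size of the table. Within a single user group, customization weakly helps at every sample size if and only if it does so with one previous user. Finally, with binary conditioning items, payoffs of opposite signs and any number of target items, no rule that treats histories separately obeys a nontrivial linear sign restriction on the cross-partials at any positive depth.

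**Keywords:** recommender system, value of data, complementarity, learning curve, Dirichlet prior.

## 1 Introduction

Platforms accumulate data by serving more users and by learning more about each of them. If these two inputs reinforce each other, an incumbent's lead in one magnifies its lead in the other, and a remedy that opens access to only one may achieve little. Hagiu and Wright (2023) leave this interaction unspecified. Lee and Wright (2026) provide a statistical model in which it can be derived, and compare customization levels exactly when there is one previous user. Their simulations show learning curves that cascade as depth grows, and a cross-partial whose sign varies with the amount of data.

This paper asks which of these patterns are implications of the model. We work mainly in its finite-sample benchmark, with one target item, symmetric payoffs and majority rule, and we break ties with a fair coin. We make three contributions.

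First, we prove that breadth and depth are complements on average. Suppose items are binary and the correlation structure is drawn uniformly. From depth one onward, an additional conditioning item then strictly raises the marginal value of every previous user after the first. The result is exact in finite samples and extends to a large class of Dirichlet priors. It holds however thinly users are spread over histories, so sparse histories alone do not make the two inputs substitutes.

Second, we show that this complementarity comes from the prior. For a fixed correlation structure, any table of cross-partials over $D$ successive depths and the first $M$ sample sizes occurs up to a positive factor, provided there are more than $2MD$ histories at the starting depth. For $D=1$, this number of histories is necessary up to a factor of order $\log M$. Changing the rule, the payoffs or the number of target items does not restore a sign restriction, as long as histories are treated separately.

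Third, we identify restrictions that hold whatever the tastes. Within one group of users, if customization pays with one previous user, it pays with any number. A binary item that initially harms a group also harms it in all large samples, so curves that start lower and finish higher require aggregation. We also characterize the shapes of breadth learning curves when no history covers more than half the population.

Section 2 discusses earlier work, Section 3 presents the model and results, and Section 4 concludes. Proofs are in Appendix A.

## 2 Related Literature

The closest work is Lee and Wright (2026). Their Proposition 5 establishes diminishing returns to users who share the target user's history, and signs the effect of depth with one previous user. They report that an online appendix, which we have not seen, gives conditions under which depth eventually raises utility. Their evidence on the cross-partial is numerical. Schäfer and Sapi (2023) document complementarity empirically in search data.

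That finer conditioning can hurt in finite samples is well known in pattern recognition (Hughes, 1968; Pestov, 2022) and in treatment choice (Manski, 2004; Stoye, 2009). Van Campenhout (1978) explains why it cannot hurt a Bayesian whose priors are compatible across depths. These results concern the level of performance. Our complementarity result concerns its cross-partial, which Blackwell's ordering does not sign. Börgers et al. (2013) study complementarity between general signals.

Our result on arbitrary interactions is in the spirit of Cover and Van Campenhout (1977), who realize every monotone ordering of feature sets by asymptotic error. Here the arbitrary object is the dependence on sample size.

We also borrow several tools. Lemma 1 is a version of the classical pivotal calculation for majority voting (see Lam and Suen, 1997). Hutter (2021) derives the learning curve for noise-free ratings. The proof of Proposition 3 combines Fejér's kernel with a positivity argument of Askey and Pollard (1974).

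## 3 The joint learning function

### 3.1 The model

*Data.* Each conditioning item has finitely many, and at least two, possible ratings. At depth $C$, a user's history $h$ lists her ratings of the first $C$ conditioning items. Let $a_h$ be the probability that a user has history $h$ and likes the target item, and $b_h$ the probability that she has history $h$ and dislikes it. These probabilities form the correlation structure, which has full support. Write
$$p_h=a_h+b_h,\qquad \mu_h=a_h-b_h .$$
We call $\mu_h$ the *signal* of history $h$. The target user and $N$ previous users are independent draws, and the data are complete.

*Recommender system.* A recommendation pays $1$ if the user likes the item and $-1$ otherwise. No recommendation pays $0$. Let $S_N^h$ be the number of likes minus the number of dislikes among previous users with history $h$. The system recommends if $S_N^h>0$, abstains if $S_N^h<0$, and tosses a fair coin otherwise. Expected utility is
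$$V(C,N)=\tfrac12\sum_h\mu_h\left(1+\mathbb E\operatorname{sgn}S_N^h\right).$$
When the correlation structure is drawn from a prior, $V$ is also averaged over that draw.

Lee and Wright recommend in a tie. This adds $\frac12\sum_h\mu_h\Pr(S_N^h=0)$ to $V$, a term that vanishes under their assumption of target-rating symmetry. Our results for symmetric priors therefore apply to their rule unchanged. Our results for a fixed structure apply to their rule under the prior that weights equally that structure and its mirror image, in which likes and dislikes are exchanged.

*Interaction.* The value of learning is $W(C,N)=V(C,N)-V(C,0)$, where $V(C,0)$ does not depend on $C$. The cross-partial is
$$\Delta_{C,N}=[V(C+1,N+1)-V(C+1,N)]-[V(C,N+1)-V(C,N)].$$
Breadth and depth are complements at $(C,N)$ if $\Delta_{C,N}\ge0$, and substitutes if $\Delta_{C,N}\le 0$. Cross-partials over longer steps are sums of these.

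### 3.2 Returns to breadth

Let $T_N(p,\mu)$ be the probability of a tie at a history with probability $p$ and signal $\mu$.

**Lemma 1** *For every $C$ and $N$,*
$$V(C,N+1)-V(C,N)=\tfrac12\sum_h\mu_h^2\,T_N(p_h,\mu_h),\tag{1}$$
*where*
$$T_N(p,\mu)=\frac1\pi\int_0^\pi(1-\lambda(\theta))^N\,d\theta,\qquad \lambda(\theta)=p-\sqrt{p^2-\mu^2}\,\cos\theta .\tag{2}$$

The lemma determines which reduced-form learning curves the benchmark can support.

**Proposition 1** *Consider correlation structures in which every history has probability at most $1/2$.*

1. *There is a measure $m$ on $(0,1]$, of mass at most one, such that $W(C,N)=\frac12\int[1-(1-\lambda)^N]\,m(d\lambda)$ for all $N$. In particular, $V(C,N)$ is weakly increasing and concave in $N$.*
2. *A function $f$ on $(0,\infty)$ is the pointwise limit of $t\mapsto W_n(C_n,\lfloor nt\rfloor)$, for some sequence of such structures and depths, if and only if*
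$$f(t)=\tfrac12\int_{(0,\infty]}(1-e^{-\lambda t})\,m(d\lambda)$$
*for a measure $m$ of mass at most one.*

Exponential saturation is therefore admissible, as is the power law $\frac12[1-(1+t)^{-\gamma}]$. S-shaped curves are excluded, as are curves that rise linearly to a plateau. Noise in ratings adds no limiting shapes to those generated by Hutter's noise-free model.

### 3.3 Customization within one group

Fix a history with probability $p$ and signal $\mu$. Suppose further conditioning items split it into subhistories with probabilities $p_1,\dots,p_\ell$ and signals $\mu_1,\dots,\mu_\ell$. Let $W_N$ and $W_N'$ be the group's contributions to the value of learning before and after the split. The gain from the split is $W'_N-W_N$.

**Proposition 2**

1. *If $\mu\ne0$, then for every $N\ge1$,*
$$\frac{W'_N}{W_N}\ \ge\ \min\left\{1,\frac{W'_1}{W_1}\right\},\qquad\text{where}\quad \frac{W'_1}{W_1}=\frac{\sum_i\mu_i^2}{\mu^2}\ge\frac1\ell .$$
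*For any $\mu$, the split weakly helps at every sample size if and only if it weakly helps at $N=1$, that is, if and only if $\sum_i\mu_i^2\ge\mu^2$.*
2. *Let $\ell=2$. If $\mu_1\mu_2\le0$, the split weakly helps at every $N$. If $\mu_1\mu_2>0$, it strictly hurts at $N=1$ and at all sufficiently large $N$.*

For a single group, the one-user comparison of Lee and Wright is thus decisive for whether customization can ever hurt. Applied to the whole population, part (1) says that a personalized system of any depth dominates the generic system at all sample sizes exactly when $\sum_h\mu_h^2\ge(\sum_h\mu_h)^2$. Summed over groups, it says that a binary item never destroys more than half the value of learning. An uninformative even split attains this bound at $N=1$.

Part (2) rules out a cascade within one group: after a binary split, the deeper curve cannot start below the shallower one and finish above it. It can, however, be higher in between.

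*Example.* Split the whole population so that $(a_1,b_1,a_2,b_2)=(18,2,11,9)/40$. Both subgroups like the item on average, so the split has no asymptotic value. By (1), the gain is $-0.02$ at $N=1$ and $0.020625$ at $N=2$. It is negative again for large $N$. The temporary gain arises because the split shields the first subgroup's clear evidence from the second subgroup's noise.

### 3.4 Complementarity on average

Now draw the correlation structure over $D$ conditioning items and the target item from a Dirichlet prior. Assume that $a_h$ and $b_h$ have the same parameter for each $h$. Let $\kappa$ be the sum of all parameters, and let $w_h=\mathbb E\,p_h$ be the prior weight of a history at any depth.

At each depth, the posterior mean of $\mu_h$ is $S_N^h/(\kappa+N)$. Majority rule is therefore Bayes optimal, and $V(C,N)$ is the most that any system can obtain from depth-$C$ data.

**Proposition 3** *Let $C<D$. Suppose that*
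$$\kappa\,(1-w_h-w_{h'})\ge2\tag{3}$$
*for every history $h$ at depth $C$ and every extension $h'$ of $h$ at depth $C+1$. Then $\Delta_{C,0}=0$, and $\Delta_{C,N}>0$ for every $N\ge1$.*

**Corollary 1** *Suppose items are binary, all Dirichlet parameters are equal, and $\kappa\ge8$. This includes the uniform prior for every $D\ge2$. Then $\Delta_{C,N}>0$ whenever $1\le C<D$ and $N\ge1$. The restriction $C\ge1$ cannot be dropped, since $\Delta_{0,2}<0$.*

By (1), the marginal user matters through ties, weighted by squared signals. Under these priors, splitting a group leaves the expected sum of squared signals unchanged. The proof shows that the split raises the weighted probability of a tie at every $N\ge1$, so more remains to be learned from the next user. At depth zero, every previous user votes, and ties are concentrated on even sample sizes. This parity effect produces the exception.

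Under the corollary's assumptions, $V$ is supermodular for $C\ge1$. A platform choosing among these depths, at a cost that does not depend on $N$, will therefore choose weakly greater depth as its user base grows.

The corollary also holds when histories vastly outnumber users. The substitutability that Lee and Wright find at high depth and low breadth must therefore involve more than small cell counts. One candidate is appeal shared across subgroups. For a binary item, (1) gives $\Delta_{C,0}=-\sum_h\mathbb E[\mu_{h0}\mu_{h1}]$, and this term is zero under our priors.

### 3.5 Arbitrary interactions

Without a prior, the conclusions change sharply. In this section, all conditioning items are binary.

**Proposition 4**

1. *Let $M,D\ge1$ and $2^C>2MD$. Take any real numbers $\delta_{jN}$, for $0\le j<D$ and $0\le N<M$. For every sufficiently small $\varepsilon>0$, some correlation structure satisfies*
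$$\Delta_{C+j,N}=\varepsilon\,\delta_{jN}\quad\text{for all such } j \text{ and } N.$$
2. *If all $2^M$ strict sign patterns of $(\Delta_{C,0},\dots,\Delta_{C,M-1})$ occur at depth $C$, then $2^{C+2}\log_2(eM(M+1))\ge M$.*
3. *For any signs $\sigma_1,\dots,\sigma_k\in\{-1,1\}$, there are a depth $C$, a correlation structure, and successive disjoint intervals $J_1,\dots,J_k$ of sample sizes such that*
$$\sigma_j\sum_{N\in J_j}\Delta_{C,N}\ge\frac1{9k}\quad\text{for every } j.$$
*The right-hand side cannot be replaced by a number larger than $1/k$.*

Parts (1) and (2) show that the smallest depth permitting every sign pattern over the first $M$ sample sizes is $\log_2M+O(\log\log M)$. The factor $\varepsilon$ in part (1) may be very small. Part (3) shows that reversals can also have the largest possible order of magnitude, if they are spread over widely separated sample sizes.

The lack of a sign restriction is not special to majority rule. Allow $I\ge1$ target items with binary ratings and any joint distribution. Let the payoffs be $v_1>0$ for a liked item and $v_0<0$ for a disliked one.

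**Definition 1** *A rule is separable if, for each $N$, its possibly random choice depends only on the target-item ratings of the previous users who share the target user's history, through the same function at every history and depth.*

Majority rule is separable with either treatment of ties. So is selection and screening by posterior means under a uniform prior, with any fixed threshold.

**Proposition 5** *Fix a separable rule, a depth $C\ge1$, and real weights $c_0,\dots,c_{M-1}$. Then $\sum_Nc_N\Delta_{C,N}$ either is zero for every correlation structure or takes both signs.*

Consider a consistent separable rule with the user-optimal threshold. Its gain from depth is zero at $N=0$ and, for some structures, positive in the limit. Some $\Delta_{C,N}$ is therefore not identically zero, and by Proposition 5 it takes both signs. No such rule makes breadth and depth always complements, or always substitutes.

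## 4 Conclusion

In the majority-rule benchmark, the model restricts the returns to breadth and the effect of customization on a single group. Once there are enough groups, it places no restriction on the shape of a finite table of cross-partials. Complementarity is nevertheless an exact implication of the uniform prior from depth one onward.

For data-access policy, this identifies an assumption under which providing more users and longer histories together is worth more than the sum of providing each. It also shows that the sign measured over one finite range of sample sizes need not carry over to another.

Two questions remain open. We do not know whether Corollary 1 holds for all $\kappa<8$, or whether the logarithmic gap between parts (1) and (2) of Proposition 4 can be closed.

## A Appendix - Proofs of Propositions

### A.1 Proof of Lemma 1

**Proof.** Fix a history and drop its index. The count $S_N$ is a random walk with steps $1,-1,0$, taken with probabilities $a,b,1-p$. Its sign changes only on leaving or entering zero, so
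$$\mathbb E\operatorname{sgn}S_{N+1}-\mathbb E\operatorname{sgn}S_N=\mu\Pr(S_N=0)-b\Pr(S_N=1)+a\Pr(S_N=-1).$$
Reflecting paths gives $b\Pr(S_N=1)=a\Pr(S_N=-1)$, which proves (1). Next,
$$T_N=\sum_k\frac{N!}{k!\,k!\,(N-2k)!}(ab)^k(1-p)^{N-2k}.\tag{4}$$
This is the constant Fourier coefficient of $(1-p+2\sqrt{ab}\cos\theta)^N$. Since $4ab=p^2-\mu^2$, we obtain (2). ■

We record two consequences. A history contributes $\frac12\phi_N(p,\mu)$ to $W$, where
$$\phi_N(p,\mu)=\mu\,\mathbb E\operatorname{sgn}S_N=\mu^2L_N(p,\mu),\qquad L_N=\sum_{n<N}T_n .$$
If $\mu\ne0$, put $A=p-\sqrt{p^2-\mu^2}>0$. Then $A\le\lambda(\theta)\le2p-A$, so $|1-\lambda(\theta)|\le1-A$, and
$$\sum_{n\ge0}T_n=\frac1\pi\int_0^\pi\frac{d\theta}{\lambda(\theta)}=\frac1{|\mu|}.\tag{5}$$

### A.2 Proof of Proposition 1

**Proof.** For each history with $\mu\neq0$, take the image of the measure $\mu^2d\theta/(\pi\lambda(\theta))$ under the map $\lambda$. It is supported on $(0,2p]\subseteq(0,1]$ and has mass $|\mu|$ by (5). Let $m$ be the sum of these measures. Summing (1) over sample sizes proves part (1).

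For necessity in part (2), substitute $1-\lambda=e^{-\xi/n}$ in the $n$th structure. This gives measures of mass at most one on the compact interval $[0,\infty]$, so a subsequence converges weakly. For each $t>0$, the integrands $1-e^{-\xi\lfloor nt\rfloor/n}$ converge uniformly to $1-e^{-\xi t}$. Mass at zero contributes nothing, so $f$ has the stated form.

For sufficiency, first allow zero probabilities. A history with $(a,b)=(q,0)$ contributes $\frac12q[1-(1-q)^N]$. Suppose $m$ has finitely many atoms, with mass $m_j$ at $\lambda_j\in(0,\infty)$. For each $j$, use $\lfloor nm_j/\lambda_j\rfloor$ such histories with $q=\lambda_j/n$. Spread the remaining probability over histories with zero signal. The resulting curves converge to $f$ locally uniformly.

A general $m$ is a weak limit of such measures on $[0,\infty]$, and a diagonal sequence gives the result. Finally, perturb the $n$th structure to have full support, changing $W_n$ by at most $1/n$ for $N\le n^2$. ■

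### A.3 Proof of Proposition 2

**Proof.** We use three monotonicity properties.

(i) *At fixed $p$, $L_N$ is nonincreasing in $|\mu|$.* This follows from (4), since $ab=(p^2-\mu^2)/4$.

(ii) *At fixed $p$, $\phi_N$ is nondecreasing in $|\mu|$.* The function is even in $\mu$. For $\mu\ge0$, raising $\mu$ stochastically increases each step of the walk.

(iii) *At fixed $\mu$, $\phi_N$ is nonincreasing in $p$.* Take $\mu>0$, and compare the laws of $N$ steps under $(a,b)$ and $(b,a)$. Their likelihood ratio is $(a/b)^{S_N}$, so their total variation distance is $\mathbb E\operatorname{sgn}S_N$. For $p'>p$, replace each zero step by a fair sign with probability $(p'-p)/(1-p)$. This turns both laws into the corresponding laws for $(p',\mu)$, and it cannot increase their distance.

For part (1), suppose first that $|\mu_i|\ge|\mu|$ for some $i$. By (iii) and (ii),
$$\phi_N(p_i,\mu_i)\ge\phi_N(p,\mu_i)\ge\phi_N(p,\mu),$$
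so $W'_N\ge W_N$. Otherwise, (iii) and (i) give
$$\sum_i\phi_N(p_i,\mu_i)\ge\sum_i\mu_i^2L_N(p,\mu_i)\ge\frac{\sum_i\mu_i^2}{\mu^2}\,\phi_N(p,\mu).$$
Since $L_1=1$, this proves the ratio bound. The bound $1/\ell$ is the Cauchy–Schwarz inequality. If $\mu=0$, then $W_N=0\le W'_N$ for all $N$. The equivalence follows.

For part (2), note that $W'_1-W_1=-\mu_1\mu_2$. Only the large-sample claim remains. Suppose $\mu_1\mu_2>0$, so that $|\mu|=|\mu_1|+|\mu_2|$. By (5),
$$2(W'_N-W_N)=\mu^2\sum_{n\ge N}T_n(p,\mu)-\sum_{i=1}^2\mu_i^2\sum_{n\ge N}T_n(p_i,\mu_i).$$
The first term is $O((1-A)^N)$.

Some subhistory has $|\mu_i|/p_i\le|\mu|/p$, and it also has $p_i<p$. Since $A=p\,(1-\sqrt{1-(\mu/p)^2})$, its corresponding value satisfies $A_i<A$. Choose $A'\in(A_i,A)$. For even $n$, the integrand in (2) is nonnegative, and small values of $\theta$ give $T_n(p_i,\mu_i)\ge c(1-A')^n$ for some $c>0$. This term dominates for large $N$. ■

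### A.4 Proof of Proposition 3 and Corollary 1

**Proof.** Write $(x)_k=x(x+1)\cdots(x+k-1)$. For a history of prior weight $w$, put $\alpha=\kappa w/2$. By the aggregation property, $(a,b,1-p)$ is Dirichlet with parameters $(\alpha,\alpha,\kappa-2\alpha)$. We have
$$2(\alpha)_{k+2}(\alpha)_k-2(\alpha)_{k+1}^2=2\alpha\,(\alpha)_k(\alpha+1)_k .$$
Applying the Dirichlet moment formula to (4) therefore gives
$$\mathbb E[\mu^2T_N]=\frac{2\alpha\,N!}{(\kappa)_{N+2}}\,t_N(\alpha),\tag{6}$$
where
$$\sum_Nt_N(\alpha)z^N=(1-z)^{-(\kappa-2\alpha)}\sum_k\frac{(\alpha)_k(\alpha+1)_k}{k!^2}z^{2k}.$$

The parameters of a history's extensions sum to $\alpha$, and $t_0=1$. By (1) and (6), it suffices to prove that
$$t_N(\beta)>t_N(\alpha)\quad\text{for } N\ge1,\ \ 0<\beta<\alpha,\ \ \kappa\ge2\alpha+2\beta+2 .$$
The last inequality is condition (3).

Let $Q=1-2z\cos\theta+z^2$ and $R=\sum_{n\ge0}z^n\cos n\theta$. The sum over $k$ above is the constant Fourier coefficient of $(1-ze^{i\theta})^{-\alpha-1}(1-ze^{-i\theta})^{-\alpha}$. Hence it equals $\frac1\pi\int_0^\pi R\,Q^{-\alpha}d\theta$. With $\gamma=\alpha-\beta$, we obtain
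$$\sum_N[t_N(\beta)-t_N(\alpha)]z^N=\frac1\pi\int_0^\pi F_1F_2F_3F_4\,d\theta,$$
where
$$F_1=\frac{R}{(1-z)^2},\qquad F_2=(1-z)^{-(\kappa-2\alpha-2\beta-2)},$$
$$F_3=(1-z)^{-2\beta}Q^{-\beta},\qquad F_4=(1-z)^{-2\gamma}-Q^{-\gamma}.$$

We check that each factor has nonnegative coefficients in $z$. By Fejér's identity, the $n$th coefficient of $F_1$ is
$$\sum_{j=0}^n(n+1-j)\cos j\theta=\frac{n+1}2+\frac12\left(\frac{\sin((n+1)\theta/2)}{\sin(\theta/2)}\right)^2>0 .$$
The coefficients of $F_2$ are nonnegative by (3). Since $-\log Q=2\sum_{n\ge1}z^n\cos(n\theta)/n$,
$$F_3=\exp\Big(2\beta\sum_{n\ge1}\frac{1+\cos n\theta}{n}z^n\Big),$$
$$F_4=\exp\Big(2\gamma\sum_{n\ge1}\frac{z^n}{n}\Big)-\exp\Big(2\gamma\sum_{n\ge1}\frac{\cos n\theta}{n}z^n\Big).$$
Both have nonnegative coefficients, because $|\cos n\theta|\le1$.

The factors $F_2$ and $F_3$ have constant term one. The coefficient of $z$ in $F_4$ is $2\gamma(1-\cos\theta)$, which is positive on $(0,\pi]$. Every coefficient of degree at least one in the product is therefore positive there, which proves the proposition.

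In the corollary, $w_h+w_{h'}=3\cdot2^{-C-1}\le3/4$ for $C\ge1$, so $\kappa\ge8$ implies (3). The uniform prior has $\kappa=2^{D+1}$. At $C=0$ we have $\alpha=\kappa/2$, and
$$t_2(\alpha/2)=\tfrac34\alpha^2+\alpha<\alpha^2+\alpha=t_2(\alpha).$$
Thus $\Delta_{0,2}<0$. ■

### A.5 Proof of Proposition 4

**Proof.** *Part (1).* Let $\tau(q)=(T_N(q,0))_{N<M}\in\mathbb R^M$. By (2), its $N$th entry is a polynomial of exact degree $N$ in $q$.

Split a history of probability $q$ evenly, and give its two extensions signals $\sqrt x$ and $\pm\sqrt x$. By (1), its contribution to the vector of cross-partials is $x\,g+O(x^2)$, where
$$g=\tau(q/2)\ \ \text{for opposite signals},\qquad g=\tau(q/2)-2\tau(q)\ \ \text{for equal signals}.$$

Let $\eta=1/(2MD+1)$. We claim that these vectors, for $0<q\le\eta$, positively span $\mathbb R^M$. Otherwise, some $c\neq0$ has a nonnegative inner product with all of them. Then $\psi(q)=c\cdot\tau(q)$ satisfies, for $q\le\eta/2$,
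$$0\le\psi(q)\le2^{-n}\psi(q/2^n)\longrightarrow0 .$$
So the polynomial $\psi$ is zero, which forces $c=0$, a contradiction.

By Steinitz's theorem, any set that positively spans $\mathbb R^M$ contains a subset of at most $2M$ vectors that does so (see Davis, 1954). Fix such a subset. To each step $j<D$ and each vector $g$ in the subset, assign a distinct depth-$C$ history $r$ with the corresponding probability $q$. At least one history is left over. Spread the remaining probability over the leftover histories and their extensions, all with zero signal.

Below an assigned history $r$, item $C+j+1$ splits probability evenly. Every other additional item has rating $1$ with probability $\xi>0$, independently. Consider the two depth-$(C+D)$ histories below $r$ in which all these other items have rating $0$. Give them signals $\sqrt{x_r}$ and $\pm\sqrt{x_r}$, as prescribed by $g$. Give zero signal to all other depth-$(C+D)$ histories below $r$.

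At every depth, each squared signal is $0$, $x_r$ or $4x_r$ for some $r$. By (1) and (4), the table of cross-partials is a polynomial map $F(x)$ with $F(0)=0$. Let $J$ be its Jacobian at zero. As $\xi\to0$, column $r$ of $J$ tends to the table with $g$ in row $j$ and zeros elsewhere. These limits positively span $\mathbb R^{DM}$. This property survives small perturbations, so we can fix $\xi>0$ for which the columns of $J$ have it.

Then $J$ is surjective, and $Jy^0=\delta$ for some $y^0\ge0$. We can make $y^0$ strictly positive: minus the sum of the columns is a nonnegative combination of them, so $J$ has a strictly positive null vector.

The map $(\varepsilon,y)\mapsto F(\varepsilon y)/\varepsilon$ is polynomial and equals $Jy$ at $\varepsilon=0$. The implicit function theorem gives $y(\varepsilon)\to y^0$ with $F(\varepsilon y(\varepsilon))=\varepsilon\delta$. For small $\varepsilon$, every $x_r$ is positive and $|\mu_h|<p_h$ for all $h$. The structure therefore has full support.

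*Part (2).* Warren (1968) shows that $M$ real polynomials of degree at most $d$ in $v\le M$ variables have at most $(4edM/v)^v$ strict sign patterns. Here $v=2^{C+2}\ge4$ and $d=M+1$. If $v>M$, the claim is immediate. Otherwise, $2^M\le(eM(M+1))^v$, as required.

*Part (3).* First allow zero probabilities. For a large integer $L$, let block $j$ consist of $L^{2j}$ histories, each of probability $2q_j$, where $q_j=1/(2kL^{2j})$. Choose $C$ large enough to contain all the blocks.

If $\sigma_j=1$, the extensions of each history in block $j$ have $(a,b)=(q_j,0)$ and $(0,q_j)$. If $\sigma_j=-1$, both have $(a,b)=(q_j,0)$. The block's contribution to $V(C+1,N)-V(C,N)$ is, respectively,
$$\frac{1-(1-q_j)^N}{2k}\qquad\text{or}\qquad\frac{(1-2q_j)^N-(1-q_j)^N}{2k}.$$

Let $J_j$ consist of the $N$ with $\lfloor1/(Lq_j)\rfloor\le N<\lfloor(\ln2)/q_j\rfloor$. As $L\to\infty$, the change in this contribution across $J_j$ tends to $1/(4k)$ or $-1/(8k)$, respectively. Every other block's change across $J_j$ tends to zero. Take $L$ large, and then perturb the structure to full support.

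Finally, (1) and (5) show that each of the two learning curves is nondecreasing and rises by at most $1/2$ in total. Hence $\sum_N|\Delta_{C,N}|\le1$, which gives the upper bound. ■

### A.6 Proof of Proposition 5

**Proof.** Describe a history by $x=(x_y)_{y\in\{0,1\}^I}$, where $x_y$ is the probability of that history together with target ratings $y$. Its contribution to $V$ at sample size $N$ is
$$\sum_iu_i(x)R_{N,i}(x).$$
Here $u_i(x)=\sum_yv_{y_i}x_y$ is linear. The probability $R_{N,i}(x)$ of recommending item $i$ is a polynomial in $x$, and separability makes it the same polynomial at every history and depth.

Consequently,
$$\sum_Nc_N\Delta_{C,N}=\sum_h[\Psi(x_{h0})+\Psi(x_{h1})-\Psi(x_{h0}+x_{h1})]\tag{7}$$
for a polynomial $\Psi$ that vanishes on the subspace $Z=\{x:u_i(x)=0\text{ for all }i\}$. This subspace contains a strictly positive vector: let each item be liked independently with probability $-v_0/(v_1-v_0)$.

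Suppose (7) is never negative. Since $C\ge1$, we can place the extensions of all but one history in $Z$. It follows that $\Psi(x+x')\le\Psi(x)+\Psi(x')$ for all small positive vectors $x,x'$.

Assume that $\Psi$ is not linear, and let $G$ be its nonzero homogeneous component of least degree $d\ge2$. Then $G$ vanishes on $Z$. Scaling $x$ and $x'$ toward zero shows that $G$ is subadditive on the positive orthant. Taking $x'=x$ gives $2^dG(x)\le2G(x)$, so $G\le0$ there.

For any positive $x$, choose $z\in Z$ with $z-x$ positive. Then
$$0=G(z)\le G(x)+G(z-x)\le G(x).$$
Thus $G$ vanishes on the positive orthant, a contradiction. So $\Psi$ is linear, and (7) is identically zero. If (7) is never positive, apply the same argument to the weights $-c_N$. ■

## References

- R. Askey and H. Pollard. Some absolutely monotonic and completely monotonic functions. *SIAM Journal on Mathematical Analysis*, 5(1):58–63, 1974.
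- T. Börgers, A. Hernando-Veciana, and D. Krähmer. When are signals complements or substitutes? *Journal of Economic Theory*, 148(1):165–195, 2013.
- T. M. Cover and J. M. Van Campenhout. On the possible orderings in the measurement selection problem. *IEEE Transactions on Systems, Man, and Cybernetics*, 7(9):657–661, 1977.
- C. Davis. Theory of positive linear dependence. *American Journal of Mathematics*, 76(4):733–746, 1954.
- A. Hagiu and J. Wright. Data-enabled learning, network effects and competitive advantage. *RAND Journal of Economics*, 54(4):638–667, 2023.
- G. F. Hughes. On the mean accuracy of statistical pattern recognizers. *IEEE Transactions on Information Theory*, 14(1):55–63, 1968.
- M. Hutter. Learning curve theory. arXiv:2102.04074, 2021.
- L. Lam and C. Y. Suen. Application of majority voting to pattern recognition: An analysis of its behavior and performance. *IEEE Transactions on Systems, Man, and Cybernetics, Part A*, 27(5):553–568, 1997.
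- G. Lee and J. Wright. Recommender systems and the value of user data. Working paper, October 2026.
- C. F. Manski. Statistical treatment rules for heterogeneous populations. *Econometrica*, 72(4):1221–1246, 2004.
- V. Pestov. A universally consistent learning rule with a universally monotone error. *Journal of Machine Learning Research*, 23, 2022.
- M. Schäfer and G. Sapi. Complementarities in learning from data: Insights from general search. *Information Economics and Policy*, 65:101063, 2023.
- J. Stoye. Minimax regret treatment choice with finite samples. *Journal of Econometrics*, 151(1):70–81, 2009.
- J. M. Van Campenhout. On the peaking of the Hughes mean recognition accuracy: The resolution of an apparent paradox. *IEEE Transactions on Systems, Man, and Cybernetics*, 8(5):390–395, 1978.
- H. E. Warren. Lower bounds for approximation by nonlinear manifolds. *Transactions of the American Mathematical Society*, 133:167–178, 1968.
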